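\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\trans}{^{\rm T}}
\newcommand{\bbeta}{{\bm\beta}}
\newcommand{\bphi}{{\bm\phi}}
\newcommand{\bX}{{\bf X}}
\newcommand{\by}{{\bf y}}
\newcommand{\bI}{{\bf I}}
\newtheorem{theorem}{Theorem}[section]

\title{One Variable Suffices: A Short Proof of Unimodality\\ for Bayesian Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Tew, Boley and Schmidt on the uniqueness of the posterior mode of Bayesian ridge regression away from $\tau^2=0$. Eliminating the coefficients and the noise variance leaves a single stationarity equation for the penalty, and every term of that equation is convex. It therefore has at most two roots, whereas two modes would require three. The proof uses exactly the original hypotheses and covers all sample sizes. It replaces a multivariate convexity argument, which we show to have a gap. Uniqueness must be understood as ``at most one'', because a mode need not exist. We also give conditions under which there is exactly one.
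\end{abstract}

\section{Introduction}

Ridge regression~\cite{hoerl} fits a linear model to a design $\bX\in\mathbb R^{n\times p}$ and a response $\by\in\mathbb R^n$ through the estimate
\begin{equation}\label{eq:ridge}
\hat\bbeta_\lambda=\operatorname*{arg\,min}_{\bbeta}\left\{\|\by-\bX\bbeta\|^2+\lambda\|\bbeta\|^2\right\}.
\end{equation}
Its Bayesian version learns $\tau^2=1/\lambda$ together with $\bbeta$ and the noise variance $\sigma^2$, which raises the question of how many modes their joint posterior has. Tew, Boley and Schmidt~\cite[Thm.~3.1]{tew} state that the mode is unique in the region $\tau^2\ge\epsilon$ as soon as all eigenvalues of $\bX\trans\bX$ exceed $4/\epsilon$. Their argument changes all $p+2$ variables and seeks to prove convexity of the negative log-posterior, using a block Hessian, a Schur complement and a chain of bounds on a quadratic form.

In this work, we show that calculus in the single variable $\lambda$ is enough. The key is to look for convexity in the stationarity equation, where it can be checked one eigenvalue at a time. For $n\ge9$ the equation is even monotone, and the check takes one line.

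The new proof also repairs the old one. The Hessian in~\cite{tew} omits the noise parameter, and the function claimed there to be convex is not convex in general (Appendix~\ref{app:gap}). We know of no other proof of the theorem.

Below, we review earlier work on counting modes (Sec.~\ref{sec:related}), and then describe the model, the theorem and the idea of its proof (Sec.~\ref{sec:model}). Appendix~\ref{app:proof} contains the entire proof. The later appendices give refinements and counterexamples, and the proof does not depend on them.

\section{Ridge Regression and Multiple Modes}\label{sec:related}

Criteria for choosing a shrinkage parameter can have several local optima even in simple models. Liu and Hodges~\cite{liu} characterize posterior bimodality in the balanced one-way random-effects model, and Carriquiry and Kliemann~\cite{carriquiry} study the modes of mixed linear models after the variances are integrated out. For ridge regression, Stephenson et al.~\cite{stephenson} show that the leave-one-out loss can fail to be quasiconvex and give conditions that exclude this. These results concern objectives different from ours.

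The reduction to one variable is classical. Likelihoods of variance component models are routinely profiled down to a variance ratio; see Gross, Drton and Petrovi\'c~\cite{gross}, who count the roots of the resulting rational equation. Closer to our model, Jin and Zou~\cite{jin} choose the Tikhonov parameter through a joint posterior mode, and Ito, Jin and Takeuchi~\cite{ito} develop a related rule in terms of the optimal value of the penalized problem. The identity $(q^2)'=-\lambda q''$ used below is the termwise form of the standard relation between residual norm and solution norm along the L-curve~\cite{hansen}. What we add is a normalization of the stationarity equation that makes all of its terms convex.

\section{Bayesian Ridge Regression}\label{sec:model}

The model of~\cite{tew} is
\begin{equation}\label{eq:model}
\begin{aligned}
\by\mid\bbeta,\sigma^2&\sim N_n(\bX\bbeta,\sigma^2\bI_n), &\qquad \pi(\sigma^2)&\propto\sigma^{-2},\\
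\bbeta\mid\tau^2,\sigma^2&\sim N_p(0,\tau^2\sigma^2\bI_p), & \pi(\tau^2)&\propto(\tau^2)^{a-1}(1+\tau^2)^{-a-b},
\end{aligned}
\end{equation}
with $a=b=1/2$, so that $\tau$ has a standard half-Cauchy prior. A \emph{mode} is a local maximum of the (unnormalized) joint posterior density $p(\bbeta,\sigma^2,\tau^2\mid\by)$.

\paragraph{Uniqueness and Existence}
Part (i) of the next theorem, with the closing sentence, is the uniqueness assertion of~\cite[Thm.~3.1]{tew}. Part (ii) treats existence, and also counts local maxima created by the boundary $\tau^2=\epsilon$. The proof is in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Suppose that the smallest eigenvalue $\gamma_n$ of $\bX\trans\bX/n$ is positive and that $\epsilon>4/(n\gamma_n)$.
\begin{enumerate}
\item[(i)] The joint posterior has at most one mode with $\tau^2\ge\epsilon$.
\item[(ii)] If $\by$ is not in the column space of $\bX$, then the restriction of the posterior to $\tau^2\ge\epsilon$ attains its maximum. If also $3n\ge2p+9$, then this restriction has exactly one local maximum.
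\end{enumerate}
For a given $\epsilon>0$, the hypothesis holds whenever $\gamma_n\ge cn^{-\alpha}$ for some $c>0$ and $\alpha<1$, and $n>(4/(c\epsilon))^{1/(1-\alpha)}$.
\end{theorem}

Thus two modes can never compete away from zero. When $n>p$, the first condition in (ii) holds almost surely under the model, and the second holds for all $n\ge7$. The wording ``a unique mode'' in~\cite{tew} cannot be read as unconditional existence: the posterior may have no mode at all, and neither condition in (ii) can be dropped (Appendix~\ref{app:limits}).

\paragraph{Stationarity Equation}
Let $d_1,\dots,d_n$ be the eigenvalues of $\bX\bX\trans$, and let $z_1,\dots,z_n$ be the coordinates of $\by$ in a corresponding orthonormal eigenbasis. Put $N=n+p+2$ and
\begin{equation}\label{eq:defs}
q_j(\lambda)=\frac{\lambda}{\lambda+d_j},\qquad
g(\lambda)=n-1+\frac{2\lambda}{1+\lambda},\qquad
w(\lambda)=\frac{N}{g(\lambda)}.
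\end{equation}
We will see that the stationary points of the posterior correspond to the zeros of
\begin{equation}\label{eq:D}
D(\lambda)=\sum_{j=1}^n z_j^2\left(wq_j^2-q_j\right).
\end{equation}
On the relevant range of $\lambda$, the functions $w$, $q_j^2$ and $-q_j$ are all convex. The only negative contributions to $D''$ are then the cross terms $2w'(q_j^2)'$. The curvature of $-q_j$ absorbs one half of such a term, and the curvature of $q_j^2$ absorbs the other half.

\section{Conclusion}

Uniqueness of the posterior mode away from zero follows from the convexity of one explicit rational function of $\lambda$. The same calculation lowers the constant $4$ in part (i) to $2$ when $n\ge3$ (Appendix~\ref{app:refine}). We have not determined the best constant. Like the original theorem, our result concerns the joint posterior. Integrating out $\bbeta$ introduces a determinant, and the modes of that marginal posterior require a separate analysis.

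\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Write $\lambda=1/\tau^2$. This only relabels points, so no Jacobian enters. Up to a constant, $-2\log p(\bbeta,\sigma^2,\tau^2\mid\by)$ equals
\[
L=N\log\sigma^2+\frac{\|\by-\bX\bbeta\|^2+\lambda\|\bbeta\|^2}{\sigma^2}-(p+3)\log\lambda+2\log(1+\lambda).
\]
If $\by=0$, then $L$ has no stationary point, so assume $\by\ne0$.

\paragraph{Reduction to One Variable}
For fixed $\lambda$, the only stationary point of $L$ in $(\bbeta,\sigma^2)$ is its global minimizer $(\hat\bbeta_\lambda,S/N)$, where
\[
S(\lambda)=\by\trans(\by-\bX\hat\bbeta_\lambda)=\lambda\,\by\trans(\bX\bX\trans+\lambda\bI_n)^{-1}\by=\sum_j z_j^2q_j
\]
is the optimal value of \eqref{eq:ridge}. This minimizer is continuous in $\lambda$. Hence, with or without the constraint $\lambda\le1/\epsilon$, the local minima of $L$ correspond one-to-one to those of
\[
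f(\lambda)=N\log S-(p+3)\log\lambda+2\log(1+\lambda),
\]
and so do the global minima. Since $\lambda q_j'=q_j-q_j^2$, we have, in the notation of \eqref{eq:defs} and \eqref{eq:D},
\begin{equation}\label{eq:score}
\lambda f'=g-\frac NS\sum_j z_j^2q_j^2=-\frac gS\,D.
\end{equation}
Note that $\gamma_n>0$ forces $p\le n$. If $n=1$, then $f'=2/(1+\lambda)-4/(\lambda+d_1)$ has at most one zero, which proves (i), and (ii) is vacuous. From now on let $n\ge2$ and $0<\lambda\le1/\epsilon$.

\paragraph{Convexity}
As $g$ is positive and concave with $g'>0$, we have $w'<0<w''$. Moreover,
\begin{equation}\label{eq:w}
\begin{aligned}
-\lambda w'&=\frac{2N\lambda}{\big((n+1)\lambda+n-1\big)^2}\le\frac{N}{2(n^2-1)}\le\frac1{n-1}\le1,\\
-\frac{\lambda w'}{w}&=\frac{2\lambda}{(1+\lambda)\big((n+1)\lambda+n-1\big)}\le\frac{2\lambda}{1+4\lambda+3\lambda^2}\le\frac25.
\end{aligned}
\end{equation}
The first line uses $(s+t)^2\ge4st$ and $N\le2n+2$, and the second uses $1+3\lambda^2\ge\lambda$.

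Fix $j$, drop the index, and put $u=(q^2)'=2d\lambda/(\lambda+d)^3\ge0$. Either $d=0$, in which case $u=0$, or $d\ge n\gamma_n>4\lambda$, in which case $q<1/5$. In both cases
\[
-\lambda q''=u\qquad\text{and}\qquad\lambda u'=(1-3q)\,u\ge\tfrac25u.
\]
The product rule and \eqref{eq:w} now give
\begin{equation}\label{eq:key}
\begin{aligned}
\lambda\,(wq^2-q)''&=\lambda w''q^2+2\lambda w'u+\lambda wu'+u\\
&\ge\lambda w''q^2+(1+\lambda w')\,u+\left(\tfrac25w+\lambda w'\right)u\;>\;0.
\end{aligned}
\end{equation}

\paragraph{Uniqueness}
By \eqref{eq:key}, $D$ is strictly convex on $(0,1/\epsilon]$, so by \eqref{eq:score} $f'$ has at most two zeros there. Two local minima of $f$ would give three zeros, the third at a maximum of $f$ strictly between them. This proves (i).

\paragraph{Existence}
If $\by$ is not in the column space of $\bX$, then $S$ is bounded away from zero. Thus $f\to\infty$ as $\lambda\to0$, and $f$ attains its minimum on $(0,1/\epsilon]$. If $3n\ge2p+9$, then $w\le N/(n-1)\le5/2$. Since either $q'=0$, or $q'>0$ and $q<1/5$, we get
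\begin{equation}\label{eq:mono}
(wq^2-q)'=w'q^2+(2wq-1)\,q'<0.
\end{equation}
So $D$ is strictly decreasing. By \eqref{eq:score}, $f$ strictly decreases up to its minimizer and strictly increases on the rest, if any, of $(0,1/\epsilon]$. This proves (ii).

Finally, the assumptions in the last sentence of the theorem give $n\gamma_n\ge cn^{1-\alpha}>4/\epsilon$. \qed

\section{Refinements}\label{app:refine}

\paragraph{A Shortcut}
Inequality \eqref{eq:mono} needs no condition on $\by$, and $3n\ge2p+9$ holds for all $n\ge9$. For these sample sizes, \eqref{eq:score} and \eqref{eq:mono} alone prove the theorem.

\paragraph{A Smaller Constant}
For $n\ge3$, part (i) holds for all $\epsilon>2/(n\gamma_n)$. Indeed, $d>0$ then implies $q<1/3$, so $u'\ge0$, while $-2\lambda w'\le2/(n-1)\le1$ by \eqref{eq:w}. The first line of \eqref{eq:key} is therefore still positive.

\paragraph{Interior Modes}
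We have $S'=\sum_jz_j^2d_j/(\lambda+d_j)^2=\|\hat\bbeta_\lambda\|^2$. With $\hat\sigma^2_\lambda=S/N$, this gives $\lambda f'>\lambda\|\hat\bbeta_\lambda\|^2/\hat\sigma_\lambda^2-(p+3)$. In the setting of the theorem, suppose that $\by$ is not in the column space of $\bX$ and that
\[
\|\hat\bbeta_{1/\epsilon}\|^2\ge(p+3)\,\epsilon\,\hat\sigma^2_{1/\epsilon}.
\]
Then $f'(1/\epsilon)>0$, so the maximum in (ii) is not on the boundary. By (i), the unrestricted posterior has exactly one mode with $\tau^2\ge\epsilon$.

\paragraph{Other Priors}
For general $a,b>0$ in \eqref{eq:model}, the last two terms of $f$ become $-(p+2+2b)\log\lambda+2(a+b)\log(1+\lambda)$, and $g$ becomes $n-2b+2(a+b)\lambda/(1+\lambda)$. If $3n\ge2p+4+10b$, then $0<w\le5/2$ and $w'<0$. Hence \eqref{eq:mono} holds, and both parts of the theorem follow under this condition.

\section{Counterexamples}

\subsection{Convexity in All Parameters}\label{app:gap}

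The argument in~\cite[App.~B]{tew} sets $\bphi=\bbeta/\sigma$, $\rho=1/\sigma$ and $\chi=1/\tau$. It asserts that
\[
-N\log\rho-(p+1)\log\chi+\log(1+\chi^{-2})+\tfrac12\|\rho\by-\bX\bphi\|^2+\tfrac12\chi^2\|\bphi\|^2
\]
is convex on $\tau^2\ge\epsilon$, but computes the Hessian of the last two terms only in $(\bphi,\chi)$.

Take $p=1$, $\bX=(3,0,\dots,0)\trans$, $\by=(3,1,0,\dots,0)\trans$ and $\epsilon=3/4$, so that $n\gamma_n=9$ and the hypothesis holds. On the plane $\phi=\rho=t$, the function has the form $-N\log t+k(\chi)+t^2(1+\chi^2)/2$. At $\chi=1$ its Hessian in $(t,\chi)$ has determinant
\[
(N/t^2+2)\big(t^2+k''(1)\big)-4t^2=-2t^2+O(1),
\]
which is negative for large $t$. So the function is not convex.

\subsection{Limits of the Statement}\label{app:limits}

\paragraph{No Mode}
If $\by\ne0$ and $\bX\trans\by=0$, then $S$ is constant and $f'<0$ everywhere. The posterior has no mode, so ``at most one'' in (i) cannot be replaced by ``exactly one''.

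\paragraph{No Local Maximum of the Restriction}
Let $n\ge3$ and let $\by\ne0$ lie in the column space of $\bX$, as it does when $\bX=\bI_n$. On $(0,1/\epsilon]$ we have $w\le4$, and $q_j<1/5$ whenever $z_j\ne0$. Thus $D<0$ and $f$ is strictly increasing. The restricted posterior has no local maximum, even on the boundary.

\paragraph{A Second Local Maximum on the Boundary}
Let $n>p$ and $3n<2p+9$, so that $w_0=N/(n-1)>5/2$. Choose $0<x_1<x_2<x_3<1/5$ with $x_1+x_2=1/w_0$. Take $\bX\trans\bX=d\,\bI_p$, and let the components of $\by$ in and orthogonal to the column space have squared norms $1$ and $r=w_0x_1x_2/(w_0-1)$. Put $q=\lambda/(\lambda+d)$ and define $\epsilon$ by $q(1/\epsilon)=x_3$, so that $\epsilon>4/d$. As $d\to0$ with $q$ fixed,
\[
D=r(w-1)+wq^2-q\;\longrightarrow\;w_0(q-x_1)(q-x_2).
\]
For small $d$, the function $D$ therefore takes the signs $+,-,+$ in this order, the last at $\lambda=1/\epsilon$. The restricted posterior has one local maximum in the interior and another on the boundary.

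\paragraph{Two Modes for Another Prior}
Part (i) does not extend to all $a,b$ without a further condition. Take $n=3$, $p=2$, $a=1/2$ and $b=3/2$, so that $w=7(1+\lambda)/(4\lambda)$. Let $(d_j)=(4/3,M,0)$ and $(z_j^2)=(1,BM,1/M)$. As $M\to\infty$,
\[
\frac{D(\lambda)}{\lambda}\;\longrightarrow\;h(\lambda)-B,\qquad h(\lambda)=\frac{9\lambda+5}{12(\lambda+4/3)^2}.
\]
The sign of $h'$ is that of $2-9\lambda$, so we can choose $B$ with $\max\{h(1/9),h(1/4)\}<B<h(2/9)$. For large $M$, the signs of $D$ at $1/9$, $2/9$ and $1/4$ are $-,+,-$, and $D\to+\infty$ as $\lambda\to0$. Hence $f$ has two local minima in $(0,1/4)$. These are two modes with $\tau^2\ge\epsilon=4$, although $4/(n\gamma_n)=3$.

\end{document}
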